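\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Bb}{\mathcal{B}_b(\mathsf{E})}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\est}{\overline{\mu}^{l,N}_n}

\begin{document}

\begin{center}
{\Large\textbf{A Sharp Lag Threshold for the Particle Approximation\\[3pt] of Lagged Feynman-Kac Formulae}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the lagged Diffusion Monte Carlo (DMC) estimator of the invariant measure of a Feynman-Kac formula, with $N$ walkers, lag $l$ and $n$ iterations. Under a strong mixing assumption, Awadelkarim, Caffarel, Del Moral and Jasra showed that for fixed $N$ and $l$ it converges to a limit whose error is $\mathcal{O}(e^{-\kappa l}/N)$. To remove this error at fixed $N$, the lag must grow with $n$. Under the same assumption, and excluding constant potentials and test functions, we prove that a lag $l_n\to\infty$ gives a consistent estimator if and only if $\limsup l_n/\log n\le 1/H_N$. Here $H_N$ is a relative entropy rate of order $1/N$. Below this threshold we find the exact polynomial order of the error. We also prove an $\mathbb{L}_q$-bound of order $(nN)^{-1/2}+N^{-1}$ that is uniform in the lag, where earlier bounds grow linearly in $l$. A second bound shows that $\mathcal{O}(\log(1/\epsilon))$ walkers achieve an error $\epsilon$ at cost $\mathcal{O}(\epsilon^{-2})$. Finally, we determine the asymptotic variance up to constants that are free of $N$ and $l$. It is exponential in $l/N$, so the previously suggested order $l^2/N$ does not hold.
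\end{abstract}

\section{Introduction}

Feynman-Kac measures describe a Markov chain whose paths are reweighted by a potential. Given a chain $(X_n)$ on a space $\sE$, with initial law $\eta_0$ and kernel $M$, and a bounded function $G>0$, they are defined by
$$
\eta_n(\varphi):=\frac{\EE\big[\varphi(X_n)\prod_{t=0}^{n-1}G(X_t)\big]}{\EE\big[\prod_{t=0}^{n-1}G(X_t)\big]}.
$$
Their limit $\eta_\infty$ yields the principal eigenvalue $\lambda=\eta_\infty(G)$ of $Q(x,dy)=G(x)M(x,dy)$, and thereby ground-state energies in physics and decay rates of rare events.

Diffusion Monte Carlo (DMC) replaces $\eta_n$ by the empirical measure $\eta_n^N$ of $N$ interacting walkers \cite{delm}. Time averages of $\eta_n^N$ retain a bias of order $1/N$, however long the run. The classical remedy \cite{heth,unr} weights each measurement by the mean potentials of the preceding $l$ steps:
\begin{equation}\label{eq:est}
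\est(\varphi):=\frac{\sum_{k=0}^{n-1}W_k\,\eta^N_{k+l}(\varphi)}{\sum_{k=0}^{n-1}W_k},
\qquad W_k:=\prod_{t=k}^{k+l-1}\eta_t^N(G).
\end{equation}

Awadelkarim, Caffarel, Del Moral and Jasra \cite{acdj} analyzed \eqref{eq:est} under strong mixing. Their main result \cite[Theorem 4.1, Corollary 4.1]{acdj} is that, for fixed $N$ and $l$,
\begin{equation}\label{eq:source}
\lim_{n\to\infty}\est(\varphi)=\Phi^l(\pi^N)(\varphi)\quad\text{a.s.},
\qquad |\Phi^l(\pi^N)(\varphi)-\eta_\infty(\varphi)|\le \frac{Ce^{-\kappa l}\|\varphi\|}{N}.
\end{equation}
Here $\Phi$ maps $\eta_n$ to $\eta_{n+1}$ and $\pi^N$ is the stationary law of one walker. They also obtained an $\mathbb{L}_1$-bound of order $l/\sqrt N$ and a central limit theorem (CLT). They asked how the variance in the CLT depends on $(N,l)$, and suggested the order $l^2/N$.

Caffarel, Del Moral and Gerber \cite{cdg} have since extended the estimator to ancestral lines, with fluctuation and concentration estimates at fixed $N$. Del Moral, Gerber and Jasra \cite{dgj} replaced strong mixing by Lyapunov conditions, and improved $l/\sqrt N$ to an $\mathbb{L}_q$-bound of order $(nN)^{-1/2}+(1+l)/N$. When $N$ is large compared with $l$ they refine the last term, leaving an exponentially damped bias and a remainder of order $N^{-2}$.

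The limit in \eqref{eq:source} is taken at a fixed lag. To reach $\eta_\infty$ with a fixed population, $l$ has to increase with $n$, and practitioners know that the weights then degenerate. We determine how fast $l$ may increase and what error results.

\subsection{Summary of Main Results and Article Structure}

We work under the assumption of \cite{acdj}, with a non-constant potential. Let $\Lambda_N(s)$ be the exponential growth rate in $l$ of $\EE[(\lambda^{-l}W_0)^s]$, and let $H_N=\Lambda_N'(1)$. For non-constant $\varphi$ we prove the following.
\begin{itemize}
\item For fixed $N$, the convergence in \eqref{eq:source} is uniform over $l\le\tau\log n$ whenever $\tau<1/H_N$. A lag $l_n\to\infty$ gives a consistent estimator if and only if $\limsup l_n/\log n\le1/H_N$. The critical case is included. This is our main result, Theorem \ref{theo:threshold}.
\item For $l\sim\tau\log n$ with $0<\tau<1/H_N$, Theorem \ref{theo:rate} gives the $\mathbb{L}_1$-error up to a factor $n^{o(1)}$.
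\item Theorem \ref{theo:finite} gives an $\mathbb{L}_q$-bound of order $(nN)^{-1/2}+N^{-1}$ for all $(n,N,l)$, with no dependence on $l$. It also gives finite-$n$ versions of \eqref{eq:source}, valid for every $N\ge1$.
\item The variance in the CLT is of exact order $e^{l\Lambda_N(2)}/N$, where $\Lambda_N(2)$ is of order $1/N$ (Theorem \ref{theo:var}).
\end{itemize}
We do not treat the non-compact models, path functionals or general selection schemes of \cite{dgj}.

Several ideas have precedents. For independent samples, a threshold at the exponential of a relative entropy is known for importance sampling \cite{cd}, and the regimes of Theorem \ref{theo:rate} parallel those for sums of random exponentials \cite{bbm}. Those results do not apply directly to a ratio built from overlapping windows. Our link between consistency and the overlap of the weights is inspired by the theory of directed polymers \cite{ch,csy}. The rate $\Lambda_N(2)$ and the twisted kernel \eqref{eq:twist} appear in \cite{wl}. The ground-state product formula \eqref{eq:L}, and the regrouping of sampling errors into a single martingale, are also used in \cite{dgj}. Uniformity in the lag comes from a Harnack inequality with a constant free of $N$ (Lemma \ref{lem:harnack}), which we deduce from the forgetting theorem of \cite{klsv}.

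Sections \ref{sec:fk} and \ref{sec:est} describe the algorithm and the estimator. Section \ref{sec:main} states the theorems and derives them from technical results, which are proved in the appendix.

\section{Feynman-Kac Formulae and Diffusion Monte Carlo}\label{sec:fk}

\subsection{Notation}

The space $\sE$ is Polish. We write $\Bb$ for the bounded measurable functions, $\|\cdot\|$ for the supremum norm and $\|\cdot\|_q$ for the $\mathbb{L}_q$-norm of a random variable. Integrals are denoted $\mu(\varphi)$, and kernels act on functions by $Q\varphi(x)=\int Q(x,dy)\varphi(y)$. Intervals of times or indices, such as $[a,b)$, consist of integers.

The constants $c,C\in(0,\infty)$ may change from line to line. They depend on $(G,M)$ and on the moment exponents in use, and never on $n$ or $l$. They depend on $N$ only where $N$ is said to be fixed, and there they may also depend on $\varphi$.

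\subsection{Feynman-Kac Semigroups}

We have $\eta_{n+1}=\Phi(\eta_n)$, where $\Phi^k(\mu)(\varphi)=\mu(Q^k\varphi)/\mu(Q^k1)$. Under assumption (A1) below there are $\lambda,\kappa>0$, a probability measure $\eta_\infty$ and a function $c\le h\le C$ such that $\eta_\infty Q=\lambda\eta_\infty$, $Qh=\lambda h$, $\eta_\infty(h)=1$ and
\begin{equation}\label{eq:met}
\|\lambda^{-k}Q^k\psi-\eta_\infty(\psi)h\|\le Ce^{-\kappa k}\|\psi\|,\qquad k\ge0,\ \psi\in\Bb;
\end{equation}
see \cite{wk}. Multiplying the potential by a constant changes neither the algorithm nor the measure $\est$. \emph{We therefore take $\lambda=1$ from now on.} Then $c\le Q^k1\le C$, and $|\Phi^k(\mu)(\psi)-\eta_\infty(\psi)|\le Ce^{-\kappa k}\|\psi\|$ for all $\mu$.

\subsection{Diffusion Monte Carlo}

For $x\in\sE^N$ let $m(x)=N^{-1}\sum_i\delta_{x^i}$. DMC is the Markov chain $(\xi_t)_{t\ge0}$ on $\sE^N$ with initial law $\eta_0^{\otimes N}$ and kernel
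$$
R(x,\cdot)=\Phi(m(x))^{\otimes N}.
$$
We set $\eta_t^N=m(\xi_t)$ and $\cF_t=\sigma(\xi_0,\dots,\xi_t)$, and write $\PP_x,\EE_x$ when $\xi_0=x$. The sampling errors are $\Delta_t=\eta_t^N-\Phi(\eta_{t-1}^N)$. The walkers are conditionally independent, so Burkholder's inequality \cite{burk} gives, for $q\ge2$ and $\cF_{t-1}$-measurable $Y_t$,
\begin{equation}\label{eq:bdg}
\Big\|\sum_tY_t\Delta_t(\psi)\Big\|_q\le \frac{C\|\psi\|}{\sqrt N}\Big(\sum_t\|Y_t\|_q^2\Big)^{1/2}.
\end{equation}

\section{Numerical Estimator}\label{sec:est}

\subsection{Unnormalized Particle Measures}

Set
$$
g_t=\log\eta_t^N(G),\qquad S_{a,b}=\sum_{a\le t<b}g_t,\qquad Z_{a,b}=e^{S_{a,b}}.
$$
For $t>a$, the variable $Z_{a,t}$ is $\cF_{t-1}$-measurable and $Z_{a,t}\Phi(\eta^N_{t-1})(\psi)=Z_{a,t-1}\eta^N_{t-1}(Q\psi)$. Telescoping gives
\begin{equation}\label{eq:tele}
Z_{a,b}\,\eta_b^N(\psi)=\eta_a^N(Q^{b-a}\psi)+\sum_{t=a+1}^bZ_{a,t}\Delta_t(Q^{b-t}\psi).
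\end{equation}
In particular $\EE[Z_{a,b}\eta_b^N(\psi)|\cF_a]=\eta_a^N(Q^{b-a}\psi)$.

\subsection{Lagged Estimator}

For $k\in[0,n)$ we call $[k,k+l)$ the $k$th \emph{window}. Its weight is $W_k=Z_{k,k+l}$. Sums over $k$ run over $[0,n)$ unless stated otherwise. Define
$$
\Gamma_n(\psi)=\sum_kW_k\eta^N_{k+l}(\psi),\qquad D=\Gamma_n(1),\qquad p_k=W_k/D,
$$
so that $\est(\psi)=\Gamma_n(\psi)/D$ and $\EE[D]\le Cn$. The effective sample size is $1/\sum_kp_k^2$. The deterministic counterpart of the estimator is
$$
\overline\mu_n^l(\psi)=\frac{\sum_k\eta_k(Q^l\psi)}{\sum_k\eta_k(Q^l1)}.
$$
Summing \eqref{eq:tele} gives the decomposition of \cite[Lemma C.1]{acdj}:
\begin{equation}\label{eq:decomp}
\Gamma_n(\psi)=\sum_k\eta_k^N(Q^l\psi)+\cM_n(\psi),\qquad
\cM_n=\sum_{j=1}^l\cM_{n,j},\qquad
\cM_{n,j}(\psi)=\sum_kZ_{k,k+j}\Delta_{k+j}(Q^{l-j}\psi).
\end{equation}

In all proofs we take $\|\varphi\|\le1$ and write
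$$
f=\varphi-\eta_\infty(\varphi),\qquad u=\sum_{i\ge0}Q^if .
$$
The error of the estimator is then $\est(f)$. By \eqref{eq:met}, $\|Q^if\|\le Ce^{-\kappa i}$, $f=u-Qu$ and $\eta_\infty(u)=0$. Grouping terms by the value of $t=k+j$ writes $\cM_n(f)$ as a sum of martingale differences:
\begin{equation}\label{eq:regroup}
\cM_n(f)=\sum_{t=1}^{n+l-1}\Delta_t(\psi_t),\qquad\text{with}\quad
\psi_t=\sum_{i=0}^{l-1}Z_{t-l+i,t}\,Q^if\quad\text{for }l\le t\le n.
\end{equation}
For the other values of $t$, the sum defining $\psi_t$ is restricted to $t-l+i\in[0,n)$.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{itemize}
\item[\textbf{(A1)}] We have $\sup G/\inf G<\infty$, and $\theta\beta\le M(x,\cdot)\le\theta^{-1}\beta$ for all $x\in\sE$, for some $\theta\in(0,1)$ and some probability measure $\beta$.
\item[\textbf{(A2)}] $G$ is \emph{non-degenerate}, meaning that it is not $\beta$-almost everywhere constant.
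\end{itemize}
(A1) is the assumption of \cite{acdj}. If (A2) fails, then $W_k=1$ almost surely for $k\ge1$ and there is no reweighting to study.

Under (A1), $|g_t|\le C$ and $\theta\beta\le\Phi(\mu)\le\theta^{-1}\beta$ for every $\mu$. Hence $\eta_\infty$ is equivalent to $\beta$, and
\begin{equation}\label{eq:varlow}
\EE[\Delta_t(\psi)^2|\cF_{t-1}]=N^{-1}\Var_{\Phi(\eta^N_{t-1})}(\psi)\ge\theta^2N^{-1}\Var_{\eta_\infty}(\psi).
\end{equation}
If $h=1$ almost everywhere, then $G=Qh=h$. Thus (A2) implies that $v:=\Var_{\eta_\infty}(h)>0$.

\subsection{Particle System as a Markov Chain}

By (A1),
\begin{equation}\label{eq:doeblin}
\theta^N\beta^{\otimes N}\le R(x,\cdot)\le\theta^{-N}\beta^{\otimes N}.
\end{equation}
The chain is therefore uniformly ergodic, and $\pi^N$ denotes the one-walker marginal of its invariant law. We use three known results, all valid under (A1).

First, by \cite[Theorem 7.4.4]{delm}, uniformly in $t$, $\eta_0$ and $x$,
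\begin{equation}\label{eq:unif}
\|(\eta_t^N-\eta_t)(\psi)\|_q\le \frac{C\|\psi\|}{\sqrt N},\qquad
\EE_x\big[|(\eta_t^N-\eta_\infty)(\psi)|^q\big]^{1/q}\le C\|\psi\|\Big(e^{-\kappa t}+\frac1{\sqrt N}\Big).
\end{equation}
The second bound follows from the first, applied with initial law $\Phi(m(x))$, and from \eqref{eq:met}.

Second, let $\delta_N(t)=\sup_{x,x'}\|R^t(x,\cdot)-R^t(x',\cdot)\|_{\rm tv}$. By \cite[Theorem 3.1]{klsv} for $N\ge2$, and by \eqref{eq:doeblin} for $N=1$,
\begin{equation}\label{eq:forget}
\delta_N(t)\le C\exp\{-ct/\log(N+1)\}.
\end{equation}

Third, by \eqref{eq:doeblin} and \cite{inn}, the limit
$$
\Lambda_N(s)=\lim_{T\to\infty}T^{-1}\log\EE_x[Z_{0,T}^s],\qquad s\in\mathbb{R},
$$
exists, does not depend on $x$, and is convex and analytic in $s$. With $I_N(s)=s\Lambda_N'(s)-\Lambda_N(s)$, the associated large deviation lower bound gives, for every $\delta>0$,
\begin{equation}\label{eq:ldp}
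\liminf_{T\to\infty}T^{-1}\log\inf_x\PP_x\big(S_{0,T}\ge T(\Lambda_N'(s)-\delta)\big)\ge-I_N(s).
\end{equation}

We have $\Lambda_N(0)=\Lambda_N(1)=0$, and we define
$$
H_N:=\Lambda_N'(1).
$$
To interpret this constant, consider the twisted Markov kernel
\begin{equation}\label{eq:twist}
\widetilde R(x,dy)=m(x)(G)\,R(x,dy)\,\frac{m(y)(h)}{m(x)(h)}.
\end{equation}
Its path law has density $Z_{0,T}\eta_T^N(h)/\eta_0^N(h)$ with respect to $\PP_x$ on $\cF_T$. The convex functions $s\mapsto T^{-1}\log\EE_x[Z_{0,T}^s\eta_T^N(h)/\eta_0^N(h)]$ converge to $\Lambda_N$, so their derivatives at $1$ converge to $H_N$. Hence $H_N$ is the stationary mean of $g_t$ under $\widetilde R$, which is the relative entropy rate of $\widetilde R$ with respect to $R$.

\begin{prop}\label{prop:Lambda}
Assume (A1-2). There are $c,C\in(0,\infty)$, independent of $(s,N,T,x)$, such that
\begin{align}
ce^{T\Lambda_N(s)}\le\EE_x[Z_{0,T}^s]&\le Ce^{T\Lambda_N(s)}, && s\in[0,2],\label{eq:mom}\\
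c(s-1)/N\le\Lambda_N(s)&\le C(s-1)/N, && s\in[1,2].\label{eq:Lam}
\end{align}
In particular $c/N\le H_N\le C/N$. As $N\to\infty$, we have $N\Lambda_N(s)\to s(s-1)v/2$ on $[0,2]$ and $NH_N\to v/2$.
\end{prop}

The proof is in Appendix \ref{app:weights}. The limits agree with the lognormal CLT of \cite{bdd}.

\subsection{The Effect of the Lag}

\begin{theorem}\label{theo:threshold}
Assume (A1-2). Fix $N\in\mathbb{N}$ and $\varphi\in\Bb$.
\begin{itemize}
\item[(i)] For every $\tau\in(0,1/H_N)$, almost surely,
$$
\lim_{n\to\infty}\ \max_{0\le l\le\tau\log n}\big|\est(\varphi)-\Phi^l(\pi^N)(\varphi)\big|=0.
$$
\item[(ii)] Let $\varphi$ be non-degenerate and let $l=l_n\to\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] $\est(\varphi)\to\eta_\infty(\varphi)$ in probability;
\item[(b)] the effective sample size $1/\sum_kp_k^2$ tends to infinity in probability;
\item[(c)] $\limsup_{n\to\infty}l_n/\log n\le1/H_N$.
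\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
(i) Since $\tau H_N<1$, there is an $s\in(1,2]$ with $\zeta:=(s-1-\tau\Lambda_N(s))/s>0$. Let $\psi\in\{1,\varphi\}$. Summing \eqref{eq:Mj} over $j$ and $l$ gives, for large $i$,
$$
\EE\Big[\max_{2^i<n\le2^{i+1}}\ \max_{l\le\tau\log n}n^{-1}|\cM_n(\psi)|\Big]\le Ci^22^{-i\zeta}.
$$
This is summable, so $\max_{l\le\tau\log n}n^{-1}|\cM_n(\psi)|\to0$ almost surely. By \eqref{eq:met}, the set $\{Q^l\psi:l\ge0\}$ is totally bounded in $\Bb$. The ergodic theorem therefore gives $n^{-1}\sum_k\eta_k^N(Q^l\psi)\to\pi^N(Q^l\psi)$ almost surely, uniformly in $l$. We conclude by \eqref{eq:decomp} and $\pi^N(Q^l1)\ge c$.

(ii) Set
$$
\rho=\EE\Big[\sum_kp_k^2\Big],\qquad d=H_N-\frac1l\,\EE\Big[\sum_kp_k\log W_k\Big].
$$
Lemmas \ref{lem:local}, \ref{lem:error} and \ref{lem:energy} show that, for every $r\in\mathbb{N}$ and all large $n$,
\begin{gather*}
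c\rho^2\le\EE[\est(f)^2]\le Ce^{-cr}+C_r\rho^{1/3},\\
\frac{c\rho}{\sqrt r}-\frac Cr-\frac{C_r}l\le d\le\frac Cr+C_r\Big(\rho^{1/3}+\frac1l\Big),
\end{gather*}
where only $C_r$ depends on $r$. Let $n\to\infty$ and then $r\to\infty$. As $\est(f)$ and $\sum_kp_k^2$ are bounded, (a) and (b) are both equivalent to $\rho\to0$, and this is equivalent to $\limsup d\le0$.

Since $W_k\le D$, we have $\EE[\sum_kp_k\log W_k]\le\log\EE[D]\le\log(Cn)$. Hence $\limsup d\le0$ implies (c).

Conversely, assume (c). Fix $\delta\in(0,1)$ and let $D'$ be the total weight for the lag $l'=\lfloor(1-\delta)l\rfloor$. Then $\limsup l'/\log n<1/H_N$, so \eqref{eq:Ms} with $s$ close to $1$ gives $\PP(D'<c_0n)\to0$. We always have $D\ge e^{-C(l-l')}D'$ and $D\ge ne^{-Cl}$. As $\delta$ is arbitrary,
$$
\EE[\log D]\ge\log n-o(l).
$$
For $s\in(0,1)$, Jensen's inequality applied to $\sum_kp_kW_k^{s-1}=D^{-1}\sum_kW_k^s$ gives
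$$
(1-s)\sum_kp_k\log W_k\ge\log D-\log\sum_kW_k^s.
$$
By \eqref{eq:mom}, $\EE[\log\sum_kW_k^s]\le\log n+l\Lambda_N(s)+C$. Thus $\limsup d\le H_N+\Lambda_N(s)/(1-s)$, and the right side tends to $0$ as $s\uparrow1$.
\end{proof}

Part (i) contains the limit in \eqref{eq:source}. It also gives almost sure convergence to $\eta_\infty(\varphi)$ when $l_n\to\infty$ and the inequality in (c) is strict. By part (ii), the constant $1/H_N$ cannot be increased. For large $N$ the critical lag is close to $(2N/v)\log n$. Although $H_N$ is unknown in practice, the quantity in (b) can be computed from the run.

We next identify the size of the error below the threshold. Define
$$
\alpha_N(\tau)=\max_{1\le s\le2}\frac{s-1-\tau\Lambda_N(s)}{s}.
$$

\begin{theorem}\label{theo:rate}
Assume (A1-2). Fix $N\in\mathbb{N}$ and a non-degenerate $\varphi\in\Bb$. Let $l=l_n$ satisfy $l_n/\log n\to\tau\in(0,1/H_N)$. Then $0<\alpha_N(\tau)<1/2$ and
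$$
\EE\big[|\est(\varphi)-\eta_\infty(\varphi)|\big]
=n^{o(1)}\Big(|\Phi^l(\pi^N)(\varphi)-\eta_\infty(\varphi)|+n^{-\alpha_N(\tau)}\Big).
$$
\end{theorem}

\begin{proof}
Write $\alpha=\alpha_N(\tau)$ and let $s_*$ be a maximizer. The function being maximized vanishes at $1$ and has derivative $(1-\tau I_N(s))/s^2$, which is positive at $1$. Hence $\alpha>0$, $s_*>1$ and $\tau I_N(s_*)\le1$, with equality if $s_*<2$. Whether $s_*<2$ or $s_*=2$, it follows that
\begin{equation}\label{eq:expo}
1-\alpha=\frac{1+\tau\Lambda_N(s_*)}{s_*}=\tau\Lambda_N'(s_*)+\frac{1-\tau I_N(s_*)}2 .
\end{equation}
The middle expression exceeds $1/2$ by \eqref{eq:Lam}.

By \eqref{eq:Ms}, Lemma \ref{lem:square} and \eqref{eq:expo}, $\|\cM_n(f)\|_q=n^{1-\alpha+o(1)}$ for every $q\in(1,s_*]$. By \eqref{eq:decomp} and uniform ergodicity, $\Gamma_n(f)$ differs from $n\pi^N(Q^lf)+\cM_n(f)$ by $\mathcal{O}(\sqrt n)$ in $\mathbb{L}_2$. For a constant $z$ and a centered variable $Y$ we have $\|z+Y\|_q\ge|z|$, and hence $\|z+Y\|_q\ge(|z|+\|Y\|_q)/3$. Therefore
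$$
\|\Gamma_n(f)\|_q=n^{1+o(1)}A_n\quad\text{for }q\in(1,s_*],\qquad A_n:=|\Phi^l(\pi^N)(f)|+n^{-\alpha}.
$$
For the upper bound, \eqref{eq:Ms} gives
$$
\EE[|\est(f)|]\le \frac{\|\Gamma_n(f)\|_{s_*}}{c_0n}+2\,\PP(D<c_0n)\le n^{o(1)}A_n.
$$
For the lower bound, fix $q\in(1,s_*)$. The Paley--Zygmund inequality with exponents $q$ and $s_*$ shows that $|\Gamma_n(f)|\ge\|\Gamma_n(f)\|_q/2$ with probability $n^{-o(1)}$. For any $\delta>0$ we have $\PP(D>n^{1+\delta})\le Cn^{-\delta}$. Thus $\EE[|\est(f)|]\ge n^{-\delta-o(1)}A_n$, and $\delta$ is arbitrary.
\end{proof}

Consider the choice $N=\mathcal{O}(1)$, $n$ of order $\epsilon^{-2}$ and $l$ of order $\log(1/\epsilon)$, which \cite[Remark 4.3]{acdj} proposes for controlling the bias. By Theorems \ref{theo:threshold} and \ref{theo:rate}, it does not give a total error of order $\epsilon$. The loss is small when $N$ is large: with $\tau=1/(2\kappa)$, the error is at most $n^{-1/2+\mathcal{O}(1/N)}$.

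\subsection{Non-Asymptotic Bounds}

The constants below do not depend on $N$.

\begin{theorem}\label{theo:finite}
Assume (A1-2), and let $q\in[1,\infty)$ and $s\in(1,2]$. There is a $C<\infty$ such that, for all $n,N\ge1$, $l\ge0$ and $\varphi\in\Bb$,
\begin{equation}\label{eq:a}
\|\est(\varphi)-\overline\mu_n^l(\varphi)\|_q\le C\|\varphi\|\Big(\frac1{\sqrt{nN}}+\frac1N\Big).
\end{equation}
If $n\ge N$, then also
\begin{align}
\|\est(\varphi)-\eta_\infty(\varphi)\|_q&\le C\|\varphi\|\Big(\frac{e^{-\kappa l}}N+\frac{e^{Cl/N}}{\sqrt{nN}}\Big),\label{eq:b}\\
\|\est(\varphi)-\eta_\infty(\varphi)\|_1&\le \frac{C\|\varphi\|}N\Big(e^{-\kappa l}+\Big(\frac Nn\Big)^{1-1/s}e^{l\Lambda_N(s)/s}\Big).\label{eq:c}
\end{align}
\end{theorem}

\begin{proof}
We may take $q\ge2$. The bound \eqref{eq:a} follows from Proposition \ref{prop:uniform} and $|\overline\mu_n^l(f)|\le C/n$.

Let $n\ge N$. Proposition \ref{prop:uniform}, with lag $0$ and test function $Q^lf$, gives
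$$
\Big\|\sum_k\eta_k^N(Q^lf)\Big\|_q\le \frac{Cne^{-\kappa l}}N .
$$
By \eqref{eq:decomp},
$$
|\est(f)|\le\frac1{c_0n}\Big|\sum_k\eta_k^N(Q^lf)\Big|+\frac{|\cM_n(f)|}{c_0n}+|\est(f)|\,\mathbf{1}_{\{D<c_0n\}}.
$$
By H\"older's inequality and Proposition \ref{prop:uniform}, the last term has $\mathbb{L}_q$-norm at most $CN^{-1}\PP(D<c_0n)^{1/(2q)}$ and $\mathbb{L}_1$-norm at most $CN^{-1}\PP(D<c_0n)^{1/s}$. Now \eqref{eq:b} follows from \eqref{eq:Mq} with exponent $2q$, and \eqref{eq:c} follows from \eqref{eq:Ms}.
\end{proof}

Under (A1), the bound \eqref{eq:a} removes the lag from the bounds $l/\sqrt N$ of \cite{acdj} and $(nN)^{-1/2}+(1+l)/N$ of \cite{dgj}. An excessive lag destroys consistency at fixed $N$, but the error stays within the usual bound for the unweighted average.

Letting $n\to\infty$ in \eqref{eq:b} recovers the bound in \eqref{eq:source}. Taking $N=l=\lceil(\log n)/(2\kappa)\rceil$ in \eqref{eq:b} gives an error of at most $C\|\varphi\|/\sqrt{nN}$ for large $n$. Thus an $\mathbb{L}_q$-error $\epsilon$ is attained with $\mathcal{O}(\epsilon^{-2})$ walker moves and only $\mathcal{O}(\log(1/\epsilon))$ walkers. A bound containing a term $N^{-1}$ or $N^{-2}$ requires $N$ to be a power of $1/\epsilon$.

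\subsection{Variance in the Central Limit Theorem}

By \cite[Theorem 4.3]{acdj}, for fixed $(N,l)$ the variable $\sqrt n\,(\est(\varphi)-\Phi^l(\pi^N)(\varphi))$ converges in law to a centered normal distribution. Denote its variance by $\sigma^2_{N,l}(\varphi)$.

\begin{theorem}\label{theo:var}
Assume (A1-2) and let $\varphi\in\Bb$ be non-degenerate. There are $c_\varphi,C\in(0,\infty)$ and $l_0\in\mathbb{N}$ such that, for all $N\ge1$ and $l\ge l_0$,
$$
c_\varphi\frac{e^{l\Lambda_N(2)}}N\le\sigma^2_{N,l}(\varphi)\le C\|\varphi\|^2\frac{e^{l\Lambda_N(2)}}N .
$$
The upper bound holds for all $l$ and all $\varphi\in\Bb$.
\end{theorem}

\begin{proof}
For a sequence $(Y_n)$ consider the seminorm $[\![Y_n]\!]=\limsup_n(\Var(Y_n)/n)^{1/2}$. Put $z=\Phi^l(\pi^N)(f)$, so that $|z|\le Ce^{-\kappa l}$, and put $\Sigma^2=e^{l\Lambda_N(2)}/N$. The chain $(\xi_k,\dots,\xi_{k+l})_{k\ge0}$ is uniformly ergodic and $D/n\to\pi^N(Q^l1)$. The Markov chain CLT and Slutsky's lemma therefore identify
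$$
\sigma_{N,l}(\varphi)=[\![\Gamma_n(f-z)]\!]/\pi^N(Q^l1),
$$
where the denominator lies in $[c,C]$. By \eqref{eq:decomp},
$$
\Gamma_n(f-z)=\cM_n(f)-z\cM_n(1)+\sum_k\eta_k^N(Q^l(f-z)).
$$
The bound \eqref{eq:Mj} with $s=2$ gives $[\![\cM_n(f)]\!]\le C\Sigma$ and $[\![z\cM_n(1)]\!]\le Cle^{-\kappa l}\Sigma$. By Lemma \ref{lem:var}, the last sum has seminorm at most $Ce^{-\kappa l}\Sigma$. The same lemma gives $[\![\cM_n(f)]\!]^2\ge c_\varphi\Sigma^2$ for large $l$, uniformly in $N$. Both claims follow from the triangle inequality.
\end{proof}

In view of \eqref{eq:Lam}, the variance is of order $1/N$ for $l_0\le l\le N$, and grows exponentially in $l/N$ afterwards. It is therefore not $\mathcal{O}(l^2/N)$ for any non-degenerate $G$ and $\varphi$.

\appendix

\section{Proofs}

\subsection{Structure of Appendix}

We assume (A1-2) throughout, and use none of the theorems of Section \ref{sec:main}. Section \ref{app:weights} controls the weights and Section \ref{app:Lq} contains the moment bounds. In both, the constants are free of $N$. In Section \ref{app:fixed}, $N$ is fixed.

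\subsection{Technical Results for the Weights}\label{app:weights}

Since $\Phi(\mu)(h)=\mu(h)/\mu(G)$, we have
\begin{equation}\label{eq:L}
L_T:=Z_{0,T}\frac{\eta_T^N(h)}{\eta_0^N(h)}=\prod_{t=1}^T(1+\varepsilon_t),\qquad \varepsilon_t=\frac{\Delta_t(h)}{\Phi(\eta_{t-1}^N)(h)}.
\end{equation}
Here $c\le1+\varepsilon_t\le C$. Given $\cF_{t-1}$, the variable $\varepsilon_t$ is centered, and its variance lies in $[c/N,C/N]$ by \eqref{eq:varlow}. Let
$$
O_{a,b}=\max_{a\le i\le j\le b}|S_{i,j}|.
$$

\begin{lem}\label{lem:osc}
For $q\ge1$ we have $\sup_x\EE_x[e^{qO_{0,T}}]\le Ce^{CT/N}$.
\end{lem}

\begin{proof}
Taylor's formula gives $\EE[(1+\varepsilon_t)^{\pm2q}|\cF_{t-1}]\le1+C/N$, so $\EE_x[L_T^{\pm2q}]\le e^{CT/N}$. Both $L$ and $1/L$ are submartingales, and $e^{O_{0,T}}\le C\max_{t\le T}L_t\cdot\max_{t\le T}L_t^{-1}$. Apply the Cauchy--Schwarz and Doob inequalities.
\end{proof}

Call $F:\mathbb{R}^T\to(0,\infty)$ \emph{admissible} if
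$$
|\log F(y)-\log F(y')|\le2\max_{i\le j}\Big|\sum_{i\le t<j}(y_t-y'_t)\Big|\qquad\text{for all }y,y'.
$$
We also write $F$ for the random variable $F(g_0,\dots,g_{T-1})$. Examples are $Z_{0,T}^s$ for $s\in[0,2]$, and $\sum_{k\in I}p_k$ for any non-empty $I\subset[0,n)$. Freezing an initial segment of the coordinates leaves an admissible function of the remaining ones.

\begin{lem}\label{lem:harnack}
There is an $A<\infty$ such that $\EE_x[F]\le A\,\EE_{x'}[F]$ for all $N$, $T$, $x$, $x'$ and all admissible $F$.
\end{lem}

\begin{proof}
Let $U=e^{2O_{0,N}}$. By Lemma \ref{lem:osc}, $\EE_x[U^2]\le B^2$ for some $B\ge1$ and all $N,x$. Hence $\EE_x[U^{-1}]\ge1/B$. Put $K=8B^3$. By \eqref{eq:forget} there is an $N_0$ such that $\delta_N(N)\le1/(4KB)$ for $N\ge N_0$. For $N<N_0$ the claim follows from $|g_0|\le C$ and $R(x,\cdot)\le\theta^{-2N_0}R(x',\cdot)$.

For $N\ge N_0$ we prove the claim with $A=2K^2$, by induction on $T$. If $T\le N$, then $U^{-1}\le F/F(0)\le U$, so the ratio of the two expectations is at most $B^2\le A$. If $T>N$, define
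$$
\Psi(y)=\EE_y[F(0,\dots,0,g_0,\dots,g_{T-N-1})],
$$
and scale $F$ so that $\inf\Psi=1$. The induction hypothesis gives $\Psi\le A$. By admissibility and the Markov property, for every $x$,
$$
1/B\le\EE_x[U^{-1}\Psi(\xi_N)]\le\EE_x[F]\le\EE_x[U\Psi(\xi_N)].
$$
We now split according to whether $U\le K$ in the first and third lines below:
\begin{align*}
\EE_x[F]&\le K\,\EE_x[\Psi(\xi_N)]+AB^2/K,\\
\EE_x[\Psi(\xi_N)]&\le\EE_{x'}[\Psi(\xi_N)]+A\delta_N(N),\\
\EE_{x'}[\Psi(\xi_N)]&\le K\,\EE_{x'}[F]+AB^2/K^2.
\end{align*}
Combining these and dividing by $\EE_{x'}[F]\ge1/B$ yields
$$
\frac{\EE_x[F]}{\EE_{x'}[F]}\le K^2+A\Big(\frac{2B^3}K+KB\delta_N(N)\Big)\le K^2+\frac A2=A,
$$
which completes the induction.
\end{proof}

For admissible $F$, let $\EE^F[Y]=\EE[FY]/\EE[F]$, with norms $\|\cdot\|_{F,q}$. The next lemma says that this change of measure has a bounded effect on any stretch of $2N$ steps, however large $T$ is.

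\begin{lem}\label{lem:tilt}
Let $F$ be admissible, let $a\le b\le a+2N$, and let $Y\ge0$ be $\cF_b$-measurable. Then
$$
\EE^F[Y]\le C\,\EE^F\big[\EE[Y^2|\cF_a]^{1/2}\big].
$$
\end{lem}

\begin{proof}
We may assume $T\ge b$. Let $F^\circ$ be $F$ with $g_a,\dots,g_{b-1}$ replaced by $0$, and let $U=e^{2O_{a,b}}$. Then $F^\circ/U\le F\le UF^\circ$. The variable $\EE[F^\circ|\cF_b]$ is a function of $(g_0,\dots,g_{a-1})$ and $\xi_b$. Let $F_*$ be its value when $\xi_b$ is replaced by a fixed point of $\sE^N$. Then $F_*$ is $\cF_a$-measurable, and $F_*/A\le\EE[F^\circ|\cF_b]\le AF_*$ by Lemma \ref{lem:harnack}. By Lemma \ref{lem:osc},
\begin{align*}
\EE[FY|\cF_a]&\le AF_*\,\EE[UY|\cF_a]\le CF_*\,\EE[Y^2|\cF_a]^{1/2},\\
\EE[F|\cF_a]&\ge A^{-1}F_*\,\EE[U^{-1}|\cF_a]\ge cF_*.
\end{align*}
Insert the second bound into the first and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
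The sequence $\sup_x\EE_x[Z_{0,T}^s]$ is submultiplicative in $T$, and $\inf_x\EE_x[Z_{0,T}^s]$ is supermultiplicative. Their ratio is at most $A$ by Lemma \ref{lem:harnack}, and $e^{T\Lambda_N(s)}$ lies between them by Fekete's lemma. This proves \eqref{eq:mom}.

Let $a_t=\EE[(1+\varepsilon_t)^s|\cF_{t-1}]$. For $s\in[1,2]$, Taylor's formula gives $c(s-1)/N\le a_t-1\le C(s-1)/N$. Together with \eqref{eq:L}, this proves \eqref{eq:Lam}.

For $s\in[0,2]$, one more term of the expansion gives
$$
a_t=1+\frac{s(s-1)v_t}{2N}+\mathcal{O}(N^{-3/2}),\qquad v_t=N\,\EE[\varepsilon_t^2|\cF_{t-1}]\le C.
$$
By \eqref{eq:unif}, $\EE_x[|v_t-v|]\le C(e^{-\kappa t}+N^{-1/2})$. Take $T=jN$ with $j$ fixed, and let $N\to\infty$. The product $\prod_{t\le T}a_t$ is bounded above and below, and tends to $e^{js(s-1)v/2}$ in probability. The variable $L_T^s/\prod_{t\le T}a_t$ has mean one and is bounded in $\mathbb{L}_2$. Hence $\EE_x[L_T^s]\to e^{js(s-1)v/2}$. By \eqref{eq:mom},
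$$
\limsup_{N\to\infty}|N\Lambda_N(s)-s(s-1)v/2|\le C/j,
$$
and $j$ is arbitrary. By convexity, the derivatives at $s=1$ converge as well.
\end{proof}

\subsection{$\mathbb{L}_q$-Proofs}\label{app:Lq}

Write $t=k+l$. We have $\eta_t^N(f)=\eta_t^N(u)-\eta_t^N(G)\Phi(\eta_t^N)(u)$ and $W_k\eta_t^N(G)=W_{k+1}\eta_k^N(G)$. Hence, for all $l\ge0$,
\begin{equation}\label{eq:star}
W_k\eta_t^N(f)=W_k\eta_t^N(u)-W_{k+1}\eta_{t+1}^N(u)+W_{k+1}\Delta_{t+1}(u)+W_{k+1}\,\eta_k^N(1-G)\,\Phi(\eta_t^N)(u).
\end{equation}
The weight $W_{k+1}$ is $\cF_t$-measurable. Also $|\Phi(\eta_t^N)(u)|\le C|\eta_t^N(Qu)|$, and both $1-G$ and $Qu$ are centered under $\eta_\infty$.

\begin{prop}\label{prop:uniform}
Let $q\ge2$ and $l\ge0$. If $n\ge N$, then $\|\est(f)\|_q\le C/N$. If $n<N$, then $\|\est(f)-\overline\mu_n^l(f)\|_q\le C/\sqrt{nN}$.
\end{prop}

\begin{proof}
Consider a block $I=[a,b)\subset[0,n)$ with $b-a\le2N$, and put
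$$
V_k=W_k/W_a=Z_{a+l,k+l}/Z_{a,k},\qquad a\le k\le b.
$$
Then $V_k^{\pm1}\le U_1U_2$, where $U_1=\exp\{O_{a,\min(b,a+l)}\}$ and $U_2=\exp\{2O_{a+l,b+l}\}$. Summing \eqref{eq:star} gives
\begin{equation}\label{eq:block}
\sum_{k\in I}V_k\eta_{k+l}^N(f)=\eta^N_{a+l}(u)-V_b\,\eta_{b+l}^N(u)+T_I+\sum_{k\in I}V_{k+1}\,\eta_k^N(1-G)\,\Phi(\eta_{k+l}^N)(u),
\end{equation}
where $T_I=\sum_{k\in I}V_{k+1}\Delta_{k+l+1}(u)$.

\emph{The case $n\ge N$.} Partition $[0,n)$ into blocks with lengths in $[N,2N)$. For each block set
$$
F_I=\sum_{k\in I}p_k,\qquad e_I=\frac{\sum_{k\in I}V_k\eta_{k+l}^N(f)}{\sum_{k\in I}V_k}.
$$
Then $\est(f)=\sum_IF_Ie_I$ and $\sum_IF_I=1$. By Jensen's inequality,
$$
\EE[|\est(f)|^q]\le\sum_I\EE[F_I]\,\|e_I\|_{F_I,q}^q.
$$
It is therefore enough to show that $\|e_I\|_{F,q}\le C/N$ for every admissible $F$.

Let $q'\ge2$ be arbitrary. We apply Lemma \ref{lem:tilt} on the time intervals $[a,b]$ and $[a+l,b+l]$. With Lemma \ref{lem:osc} it gives $\|U_1\|_{F,q'}+\|U_2\|_{F,q'}\le C$. With \eqref{eq:unif} it gives
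$$
\|\eta_k^N(1-G)\|_{F,q'}+\|\eta_{k+l}^N(Qu)\|_{F,q'}\le C\big(e^{-\kappa(k-a)}+N^{-1/2}\big),\qquad k\in I.
$$
The variable $U_1$ is $\cF_{a+l}$-measurable. The conditional form of \eqref{eq:bdg} and Lemma \ref{lem:osc} thus give $\EE[|T_I|^{2q'}|\cF_{a+l}]\le CU_1^{2q'}$. Lemma \ref{lem:tilt} then yields $\|T_I\|_{F,q'}\le C\|U_1\|_{F,q'}\le C$.

By H\"older's inequality, the right side of \eqref{eq:block} has $\|\cdot\|_{F,2q}$-norm at most
$$
C+C\sum_{0\le j<2N}(e^{-\kappa j}+N^{-1/2})^2\le C.
$$
Since $\sum_{k\in I}V_k\ge N/(U_1U_2)$, we obtain $\|e_I\|_{F,q}\le C/N$.

\emph{The case $n<N$.} Take $I=[0,n)$ and $\delta=\sqrt{n/N}$. Here $\mathcal{O}(\cdot)$ denotes a bound in every $\mathbb{L}_{q'}$. The identity \eqref{eq:block} also holds for the deterministic flow, with $T_I=0$ and with weights $\prod_{k\le t<k+l}\eta_t(G)=\eta_k(Q^l1)$. Let $\overline V_k\in[c,C]$ be the corresponding ratios.

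By \eqref{eq:bdg}, $L_k=1+\mathcal{O}(\delta)$ for $k\le n$, from any starting point. By \eqref{eq:L}, \eqref{eq:unif} and the Markov property, for every $i\ge0$ and $k\le n$,
$$
Z_{i,i+k}=\frac{\eta_i(h)}{\eta_{i+k}(h)}+\mathcal{O}(\delta)=\prod_{i\le t<i+k}\eta_t(G)+\mathcal{O}(\delta).
$$
Since $Z_{0,k}^{-1}=\mathcal{O}(1)$, it follows that $V_k=\overline V_k+\mathcal{O}(\delta)$.

Now subtract the two versions of \eqref{eq:block}. The boundary terms differ by $\mathcal{O}(\delta)$, and $T_I=\mathcal{O}(\delta)$. Each of $\eta_k^N(1-G)$ and $\Phi(\eta_{k+l}^N)(u)$ is within $\mathcal{O}(N^{-1/2})$ of its deterministic version, which is $\mathcal{O}(e^{-\kappa k})$. The $k$th terms of the last sums therefore differ by $\mathcal{O}(\delta e^{-\kappa k}+1/N)$. As $n/N\le\delta$,
$$
\sum_kV_k\eta_{k+l}^N(f)=\sum_k\overline V_k\eta_{k+l}(f)+\mathcal{O}(\delta),\qquad \sum_kV_k=\sum_k\overline V_k+\mathcal{O}(n\delta).
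$$
Moreover $\sum_k\overline V_k\eta_{k+l}(f)=\mathcal{O}(1)$, and the reciprocals of $\sum_kV_k$ and $\sum_k\overline V_k$ are $\mathcal{O}(1/n)$. Hence the two ratios differ by $\mathcal{O}(\delta/n)=\mathcal{O}(1/\sqrt{nN})$.
\end{proof}

\begin{lem}\label{lem:mart}
Let $n\ge N$, $s\in(1,2]$, $q\ge2$ and $c_0=\frac12\inf_{k,x}Q^k1(x)$. Then
\begin{align}
\Big\|\max_{n'\le n}|\cM_{n',j}(\psi)|\Big\|_s&\le C\|Q^{l-j}\psi\|\,(n/N)^{1/s}e^{j\Lambda_N(s)/s},\label{eq:Mj}\\
\frac Nn\|\cM_n(f)\|_s+\PP(D<c_0n)^{1/s}&\le C(N/n)^{1-1/s}e^{l\Lambda_N(s)/s},\label{eq:Ms}\\
\frac Nn\|\cM_n(f)\|_q+\PP(D<c_0n)^{1/q}&\le C(N/n)^{1/2}e^{Cl/N}.\label{eq:Mq}
\end{align}
\end{lem}

\begin{proof}
The process $n\mapsto\cM_{n,j}(\psi)$ is a martingale with predictable quadratic variation at most $\|Q^{l-j}\psi\|^2N^{-1}\sum_kZ_{k,k+j}^2$. For $s\le2$, the $s$th moment of the maximum of a martingale is at most a constant times the $(s/2)$th moment of this variation \cite{burk}. Cover $[0,n)$ by at most $2n/N$ blocks $I=[a,a+N)$. Subadditivity of $z\mapsto z^{s/2}$ gives
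$$
\EE\Big[\max_{n'\le n}|\cM_{n',j}(\psi)|^s\Big]\le C\|Q^{l-j}\psi\|^s\sum_I\EE\Big[\max_{k\in I}Z_{k,k+j}^s\Big].
$$
If $j\le N$, each expectation on the right is at most $C$, by Lemma \ref{lem:osc}. If $j>N$, then
$$
\max_{k\in I}Z_{k,k+j}\le e^{O_{a,a+N}}\,Z_{a+N,a+j}\,e^{O_{a+j,a+j+N}}.
$$
The Markov property, Lemma \ref{lem:osc} and \eqref{eq:mom} bound the expectation by $Ce^{j\Lambda_N(s)}$. This proves \eqref{eq:Mj}.

Now sum over $j$. For $\psi=f$ use $\sum_j\|Q^{l-j}f\|\le C$. For $\psi=1$ use $\sum_{j\le l}e^{j\Lambda_N(s)/s}\le CNe^{l\Lambda_N(s)/s}$, which follows from \eqref{eq:Lam}. By \eqref{eq:decomp}, $D<c_0n$ implies $|\cM_n(1)|\ge c_0n$, so Markov's inequality gives \eqref{eq:Ms}.

Finally, \eqref{eq:bdg} and Lemma \ref{lem:osc} give $\|\cM_{n,j}(\psi)\|_q\le C\|Q^{l-j}\psi\|(n/N)^{1/2}e^{Cl/N}$. The same argument, with $l\le Ne^{l/N}$, proves \eqref{eq:Mq}.
\end{proof}

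Recall the seminorm $[\![Y_n]\!]=\limsup_n(\Var(Y_n)/n)^{1/2}$.

\begin{lem}\label{lem:var}
For $\psi\in\Bb$ we have $[\![\sum_k\eta_k^N(\psi)]\!]\le C\|\psi\|/\sqrt N$. If $\varphi$ is non-degenerate, there are $c_\varphi>0$ and $l_1$ such that $[\![\cM_n(f)]\!]^2\ge c_\varphi e^{l\Lambda_N(2)}/N$ for all $N\ge1$ and $l\ge l_1$.
\end{lem}

\begin{proof}
For the first claim we may center and scale $\psi$, and so take $\psi=f$. Sum \eqref{eq:star} with $l=0$. The telescoping part is bounded, and the martingale part has seminorm at most $C/\sqrt N$. The last term, $Y_k$ say, is a function of $\xi_k$, and $\|Y_k\|_2\le C/N$ for large $k$ by \eqref{eq:unif}. Ibragimov's inequality \cite{ibr} gives
$$
|\operatorname{Cov}(Y_k,Y_{k+j})|\le2\delta_N(j)^{1/2}\|Y_k\|_2\|Y_{k+j}\|_2.
$$
By \eqref{eq:forget}, $[\![\sum_kY_k]\!]^2\le C\log(N+1)/N^2\le C/N$.

For the second claim, note that $\eta_\infty(\psi_t)=0$ in \eqref{eq:regroup}. By \eqref{eq:varlow}, it suffices to prove that $\EE[\eta_\infty(\psi_t^2)]\ge c_\varphi e^{l\Lambda_N(2)}$ for large $t\le n$. Put $k=t-l$. By \eqref{eq:unif}, \eqref{eq:mom} and the Markov property, for large $k$ and $i<l$,
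$$
\|Z_{k+i,t}-Z_{k+i+1,t}\|_2=\|\eta_{k+i}^N(G-1)Z_{k+i+1,t}\|_2\le CN^{-1/2}e^{l\Lambda_N(2)/2}.
$$
Comparing $\psi_t$ with $Z_{k,t}u$, and using $\sum_iie^{-\kappa i}<\infty$ and \eqref{eq:mom}, we obtain
$$
\EE[\eta_\infty(\psi_t^2)]^{1/2}\ge e^{l\Lambda_N(2)/2}\big(c\,\eta_\infty(u^2)^{1/2}-Ce^{-\kappa l}-CN^{-1/2}\big).
$$
We have $\eta_\infty(u^2)>0$, since otherwise $f=u-Qu$ would vanish almost everywhere. This proves the claim for $l\ge l_1$ and $N\ge N_1$, with $l_1$ and $N_1$ depending on $\varphi$.

Let $N<N_1$. For each $y\in\sE$, $\psi_t(y)$ equals $\eta_k^N(G)Z_{k+1,t}f(y)$ plus terms that do not involve $\xi_k$. Given all other states, the law of $\xi_k$ dominates $\theta^{4N}\beta^{\otimes N}$, by \eqref{eq:doeblin}. Hence
$$
\EE[\eta_\infty(\psi_t^2)]\ge\theta^{4N_1}N_1^{-1}\Var_\beta(G)\,\eta_\infty(f^2)\,\EE[Z_{k+1,t}^2],
$$
and \eqref{eq:mom} completes the proof.
\end{proof}

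\subsection{Technical Results for a Fixed Number of Walkers}\label{app:fixed}

In this section $N$ and a non-degenerate $\varphi$ are fixed, and $n,l\ge2$. Constants written $C_r$ may also depend on an integer $r$. Recall that $\rho=\EE[\sum_kp_k^2]$, and set
$$
\nu_k=\sum_{j:\,|j-k|\le2l}p_j,\qquad\omega=\EE\Big[\sum_kp_k\nu_k\Big].
$$

Let $J=[a,a+r)$ with $a\ge1$. Put $X=S_{a,a+r}$ and $\cG_J=\sigma(\xi_t:t\notin J)$. Let $\EE_J$ be conditional expectation given $\cG_J$, and let $\widetilde\EE_J[Y]=\EE_J[Ye^X]/\EE_J[e^X]$. These are the bridges from $\xi_{a-1}$ to $\xi_{a+r}$ of $R$ and $\widetilde R$ respectively. Both kernels have densities in $[c,C]$ with respect to $\beta^{\otimes N}$. This has three consequences.

\begin{itemize}
\item[(F1)] For either chain, states at non-adjacent positive times are independent given all other states, with densities in $[c,C]$.
\item[(F2)] For either chain, the $j$-step densities from any two starting points have ratio $1+\mathcal{O}(e^{-cj})$, by Doeblin's bound. Conditioning on $\xi_{a+r}$ thus multiplies the law of $(\xi_a,\dots,\xi_t)$ given $\xi_{a-1}$ by a density in $[c,C]$ of the form $1+\mathcal{O}(e^{-c(a+r-t)})$. Since $H_N$ is the stationary mean of $g_t$ under $\widetilde R$, summing over $t\in J$ gives $|\widetilde\EE_J[X]-rH_N|\le C$.
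\item[(F3)] Under either bridge, $X$ falls in any given real interval of length one with probability at most $C/\sqrt r$.
\end{itemize}
To see (F3), condition on every second state in $J$. By (F1) and (A2), the remaining $g_t$ are independent, and each has mass at most $1-c$ on every real interval of length $c$. The Kolmogorov--Rogozin inequality \cite{rog} states that a sum of $j$ such variables has mass at most $C/\sqrt j$ on each unit interval.

A window \emph{misses} $J$ if it is disjoint from $J$, \emph{covers} $J$ if it contains $J$, and \emph{cuts} $J$ otherwise. We split the total weight over these three classes, in this order:
$$
D=D_0+D_1e^X+D_2,\qquad\mu_J:=\frac{D_2}D,\qquad\chi:=\frac{D_1e^X}{D_0+D_1e^X}.
$$
The variables $D_0$ and $D_1$ are $\cG_J$-measurable. A window cuts at most two members of a family of disjoint intervals, so $\sum_J\mu_J\le2$ over any such family.

\begin{lem}\label{lem:local}
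We have $\omega\le C\rho^{1/3}$.
\end{lem}

\begin{proof}
We first show that, for $4r\le l$,
\begin{equation}\label{eq:scale}
\EE\Big[\sum_{2r\le k'-k<4r}p_kp_{k'}\Big]\le \frac C{\sqrt r}.
\end{equation}
For each multiple $i\ge0$ of $r$, let $I=(i-r,i]$ and $I'=[i+r,i+4r)$, both intersected with $[0,n)$. Every pair in \eqref{eq:scale} lies in some $I\times I'$. Suppose that both sets are non-empty, and take $J=[i+l,i+l+r)$. Windows indexed by $I$ miss $J$, and those indexed by $I'$ cover it. Their total weights are therefore $w_0D_0$ and $w_1D_1e^X$, with $\cG_J$-measurable $w_0,w_1\in(0,1]$. Write $p(I)=\sum_{k\in I}p_k$. Then
$$
p(I)p(I')\le w_0w_1\,\chi(1-\chi),\qquad w_0w_1\le\frac{w_0D_0+w_1D_1e^X+D_2}{D}=p(I)+p(I')+\mu_J.
$$
Since $\chi(1-\chi)\le\exp\{-|X-\log(D_0/D_1)|\}$, (F3) gives $\EE_J[\chi(1-\chi)]\le C/\sqrt r$. Hence
$$
\EE[p(I)p(I')]\le Cr^{-1/2}\,\EE[p(I)+p(I')+\mu_J].
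$$
The sum of $p(I)+p(I')+\mu_J$ over $i$ is at most $6$, which proves \eqref{eq:scale}.

Let $r_0$ be a power of two. For distances $j<2r_0$ use $\sum_kp_kp_{k+j}\le\sum_kp_k^2$. For larger distances, sum \eqref{eq:scale} over powers of two $r\ge r_0$. This gives
$$
\EE\Big[\sum_{|k-k'|<l/2}p_kp_{k'}\Big]\le4r_0\rho+Cr_0^{-1/2}.
$$
The right side is at most $C\rho^{1/3}$ when $r_0$ is of order $\rho^{-2/3}$.

Finally, divide $[0,n)$ into cells of length $\lceil l/2\rceil$. Indices at distance at most $2l$ lie at most four cells apart. By the Cauchy--Schwarz inequality, $\sum_kp_k\nu_k\le9\sum_{\text{cells }I}p(I)^2$, and indices in the same cell are at distance less than $l/2$.
\end{proof}

\begin{lem}\label{lem:error}
For $1\le r<l$ we have $c\rho^2\le\EE[\est(f)^2]\le Ce^{-cr}+C_r\omega$.
\end{lem}

\begin{proof}
\emph{Lower bound.} Fix $k\ge1$ and condition on all states except $\xi_k$ and $\xi_{k+l}$. Only the $k$th term of $\Gamma_n(f)$ involves both of these states. Thus
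$$
\Gamma_n(f)=Z_{k+1,k+l}\,m(\xi_k)(G)\,m(\xi_{k+l})(f)+A_1(\xi_k)+A_2(\xi_{k+l})
$$
for some functions $A_1,A_2$. Under $\beta^{\otimes N}\otimes\beta^{\otimes N}$, the product of the centered versions of $m(\xi_k)(G)$ and $m(\xi_{k+l})(f)$ is orthogonal to all functions of a single variable. By (F1), the conditional second moment of $\Gamma_n(f)$ is therefore at least
$$
cZ_{k+1,k+l}^2\Var_\beta(G)\Var_\beta(\varphi)/N^2.
$$
Changing $\xi_k$ and $\xi_{k+l}$ alters $W_k$ and $D$ by bounded factors. Since $p_k\est(f)^2=W_k\Gamma_n(f)^2/D^3$, we get $\EE[p_k\est(f)^2]\ge c\,\EE[p_k^3]$. Now sum over $k\ge1$, and use $p_0\le Cp_1$ and $\sum_kp_k^3\ge(\sum_kp_k^2)^2$.

\emph{Upper bound.} Expand
$$
\est(f)^2=\sum_{k,k'}p_kp_{k'}\,\eta^N_{k+l}(f)\,\eta^N_{k'+l}(f).
$$
Pairs with $|k-k'|\le2l$ contribute at most $4\omega$ to the mean. For any other pair take $J=[k+l-r,k+l+r)$. Then $W_{k'}$ and $\eta^N_{k'+l}(f)$ are $\cG_J$-measurable. Let $D^\circ$ be $D$ with $g_t$ replaced by $0$ for $t\in J$, and put $Y=W_kW_{k'}/(D^\circ)^2$.

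Windows meeting $J$ have indices within $2l$ of $k$. Hence $|D^\circ/D-1|\le C_r\nu_k$, and also $D/D^\circ\le C_r$. It follows that
$$
|Y-p_kp_{k'}|\le C_r\,p_kp_{k'}\nu_k.
$$
The variable $Y$ is a $\cG_J$-measurable multiple of $Z=Z_{k+l-r,k+l}$. By \eqref{eq:tele}, \eqref{eq:met} and (F2), we have $|\EE_J[Z\eta^N_{k+l}(f)]|\le Ce^{-cr}$ and $\EE_J[Z]\ge c$. Therefore
$$
\big|\EE[Y\eta^N_{k+l}(f)\eta^N_{k'+l}(f)]\big|\le Ce^{-cr}\EE[Y].
$$
The pair thus contributes at most $Ce^{-cr}\EE[p_kp_{k'}]+C_r\EE[p_kp_{k'}\nu_k]$. Summing over pairs gives the result.
\end{proof}

\begin{lem}\label{lem:energy}
Let $d=H_N-l^{-1}\EE[\sum_kp_k\log W_k]$. For $1\le r<l$,
$$
\frac{c\rho}{\sqrt r}-\frac Cr-\frac{C_r}l\le d\le\frac Cr+C_r\Big(\omega+\frac1l\Big).
$$
\end{lem}

\begin{proof}
Fix $k$ and an interval $J\subset[k+1,k+l)$ of length $r$. For $y\in[-\infty,\infty)$ define
$$
\chi_y=\frac{e^X}{e^y+e^X},\qquad\langle Y\rangle_y=\frac{\EE_J[Y\chi_y]}{\EE_J[\chi_y]}.
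$$
For finite $y$ we also have $\langle Y\rangle_y=\widetilde\EE_J[Y(1-\chi_y)]/\widetilde\EE_J[1-\chi_y]$. We claim that, for every $y$,
\begin{equation}\label{eq:oneblock}
c\sqrt r\,\langle\chi_y\rangle_y-C\le rH_N-\langle X\rangle_y\le C+C_r\langle\chi_y\rangle_y.
\end{equation}
By (F2), we may replace $rH_N$ by $\widetilde\EE_J[X]$.

For the upper bound, let $\chi^*$ be the supremum of $\chi_y$ over the states in $J$. Since $|X|\le Cr$, we have $\chi^*\le C_r\langle\chi_y\rangle_y$. Moreover $|\widetilde\EE_J[X]-\langle X\rangle_y|\le Cr\chi^*$. This is trivial if $\chi^*>1/2$, and otherwise follows from the second formula for $\langle\cdot\rangle_y$.

For the lower bound, note that $\chi_{y'}/\chi_y$ is increasing in $X$ when $y<y'$. Hence $\langle X\rangle_y$ is non-decreasing in $y$, with limit $\widetilde\EE_J[X]$ as $y\to\infty$. Choose $y_0$ such that $\widetilde\EE_J[\chi_{y_0}]=1/2$. If $y\ge y_0$, then (F3) gives
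$$
\langle\chi_y\rangle_y\le2\,\widetilde\EE_J[\chi_y(1-\chi_y)]\le C/\sqrt r,
$$
and the bound follows from $\langle X\rangle_y\le\widetilde\EE_J[X]$. If $y<y_0$, then
$$
\widetilde\EE_J[X]-\langle X\rangle_y\ge\widetilde\EE_J[X]-\langle X\rangle_{y_0}
=\widetilde\EE_J\Big[(X-y_0)\tanh\frac{X-y_0}2\Big]\ge c\sqrt r-C,
$$
again by (F3). This proves \eqref{eq:oneblock}.

Now take $y=\log(D_0/D_1)$, so that $\chi_y=\chi$. Here $D_1>0$, because window $k$ covers $J$. The variable $\widehat p_k=W_k/(D_0+D_1e^X)$ is a $\cG_J$-measurable multiple of $\chi$. Multiplying \eqref{eq:oneblock} by $\EE_J[\widehat p_k]$ and taking expectations gives
$$
c\sqrt r\,\EE[\widehat p_k\chi]-C\,\EE[\widehat p_k]\le\EE[\widehat p_k(rH_N-X)]\le C\,\EE[\widehat p_k]+C_r\EE[\widehat p_k\chi].
$$
At most $2r$ windows cut $J$. Moving the index of any of them towards $k$ by at most $r$ gives a covering window, so $D_2\le C_rD_1e^X$. Consequently $p_k\le\widehat p_k\le p_k(1+C_r\mu_J)$ and $p_k\le\chi\le C_r\nu_k$. It follows that
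$$
c\sqrt r\,\EE[p_k^2]-C\,\EE[p_k]-C_r\EE[p_k\mu_J]\le\EE[p_k(rH_N-X)]\le C\,\EE[p_k]+C_r\EE[p_k(\nu_k+\mu_J)].
$$
Sum this over $\lfloor(l-1)/r\rfloor$ disjoint intervals $J\subset[k+1,k+l)$, using $\sum_J\mu_J\le2$. The corresponding terms $rH_N-X$ add up to $lH_N-\log W_k+\mathcal{O}(r)$. Summing over $k$ and dividing by $l$ completes the proof.
\end{proof}

\begin{lem}\label{lem:square}
Suppose that $l/\log n\to\tau\in(0,\infty)$, and let $s$ satisfy $\tau I_N(s)\le1$. Then, for every $q>1$,
$$
\|\cM_n(f)\|_q\ge n^{\tau\Lambda_N'(s)+(1-\tau I_N(s))/2-o(1)}.
$$
\end{lem}

\begin{proof}
By \eqref{eq:regroup} and Burkholder's lower bound \cite{burk},
$$
\|\cM_n(f)\|_q\ge c\,\EE\Big[\Big(\sum_t\Delta_t(\psi_t)^2\Big)^{1/2}\Big].
$$
We keep only the positive multiples $t\le n$ of $l+1$. With $k=t-l$,
$$
\Delta_t(\psi_t)=\eta_k^N(G)\,Z_{k+1,t}\,\Delta_t(f)+\text{a function of }(\xi_{k+1},\dots,\xi_t).
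$$
Given $\cF_{k-1}$ and $\xi_{k+1},\dots,\xi_{t-1}$, the law of $(\xi_k,\xi_t)$ dominates $c\,\beta^{\otimes N}\otimes\beta^{\otimes N}$. By non-degeneracy, under $\beta^{\otimes N}$ each of $m(x)(f)$ and $m(x)(G)$ is at distance at least $c$ from any given number with probability at least $c$. Apply this first to $\xi_t$ and then to $\xi_k$. It shows that $|\Delta_t(\psi_t)|\ge cZ_{k+1,t}$ with conditional probability at least $c$.

Together with \eqref{eq:ldp}, this gives, for every $\delta>0$ and large $n$,
$$
\PP\big(|\Delta_t(\psi_t)|\ge n^{\tau\Lambda_N'(s)-\delta}\,\big|\,\cF_{t-l-1}\big)\ge n^{-\tau I_N(s)-\delta}.
$$
The number of these events that occur therefore stochastically dominates a binomial variable $B$ with mean $b=n^{1-\tau I_N(s)-\delta-o(1)}$. By H\"older's inequality and $\EE[B^2]\le b+b^2$,
$$
\EE[\sqrt B]\ge \frac b{\sqrt{1+b}}\ge n^{(1-\tau I_N(s))/2-\delta-o(1)}.
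$$
Multiply by $n^{\tau\Lambda_N'(s)-\delta}$ and let $\delta\downarrow0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{acdj} Awadelkarim, E., Caffarel, M., Del Moral, P. \& Jasra, A. (2024). On the particle approximation of lagged Feynman-Kac formulae. arXiv:2407.15494.

\bibitem{bbm} Ben Arous, G., Bogachev, L. V. \& Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. \emph{Probab. Theory Related Fields}, \textbf{132}, 579--612.

\bibitem{bdd} B\'erard, J., Del Moral, P. \& Doucet, A. (2014). A lognormal central limit theorem for particle approximations of normalizing constants. \emph{Electron. J. Probab.}, \textbf{19}. arXiv:1307.0181.

\bibitem{burk} Burkholder, D. L. (1973). Distribution function inequalities for martingales. \emph{Ann. Probab.}, \textbf{1}, 19--42.

\bibitem{cdg} Caffarel, M., Del Moral, P. \& Gerber, M. (2026). Estimating the excited states of positive integral operators with Feynman--Kac particle models. arXiv:2612.35950.

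\bibitem{ch} Carmona, P. \& Hu, Y. (2002). On the partition function of a directed polymer in a Gaussian random environment. \emph{Probab. Theory Related Fields}, \textbf{124}, 431--457.

\bibitem{cd} Chatterjee, S. \& Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, \textbf{28}, 1099--1135.

\bibitem{csy} Comets, F., Shiga, T. \& Yoshida, N. (2003). Directed polymers in a random environment: path localization and strong disorder. \emph{Bernoulli}, \textbf{9}, 705--723.

\bibitem{delm} Del Moral, P. (2004). \emph{Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications}. Springer, New York.

\bibitem{dgj} Del Moral, P., Gerber, M. \& Jasra, A. (2026). A Lyapunov approach to lagged Feynman--Kac particle models. arXiv:2612.36287.

\bibitem{heth} Hetherington, J. H. (1984). Observations on the statistical iteration of matrices. \emph{Phys. Rev. A}, \textbf{30}, 2713--2719.

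\bibitem{ibr} Ibragimov, I. A. (1962). Some limit theorems for stationary processes. \emph{Theory Probab. Appl.}, \textbf{7}, 349--382.

\bibitem{inn} Iscoe, I., Ney, P. \& Nummelin, E. (1985). Large deviations of uniformly recurrent Markov additive processes. \emph{Adv. Appl. Math.}, \textbf{6}, 373--412.

\bibitem{klsv} Karjalainen, J., Lee, A., Singh, S. S. \& Vihola, M. (2023). On the forgetting of particle filters. arXiv:2309.08517.

\bibitem{rog} Rogozin, B. A. (1961). An estimate for concentration functions. \emph{Theory Probab. Appl.}, \textbf{6}, 94--97.

\bibitem{unr} Umrigar, C. J., Nightingale, M. P. \& Runge, K. J. (1993). A diffusion Monte Carlo algorithm with very small time-step errors. \emph{J. Chem. Phys.}, \textbf{99}, 2865--2890.

\bibitem{wk} Whiteley, N. \& Kantas, N. (2017). Calculating principal eigen-functions of non-negative integral kernels: particle approximations and applications. \emph{Math. Oper. Res.}, \textbf{42}. arXiv:1202.6678.

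\bibitem{wl} Whiteley, N. \& Lee, A. (2014). Twisted particle filters. \emph{Ann. Statist.}, \textbf{42}, 115--141.

\end{thebibliography}

\end{document}
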